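# Few Bits, Flat Minima: Which Sharp Minima Decentralized Learning Can Reach in Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima have been observed to make decentralized training more tolerant of compressed communication. We prove a converse in a standard random model of a non-convex loss. The loss is a spherical mixed $p$-spin landscape in dimension $d$, split among sufficiently many agents, plus a smooth population loss that depends on few directions.

Consider any protocol that exchanges $o(d^3)$ bits, with unlimited rounds and local computation. With high probability, it can end at a sharp approximate stationary point only if that point approximately solves three explicit equations determined by the population loss. If the population gradient is below an explicit threshold, no sharp point is reachable at any loss level.

Conversely, suppose the population loss is known, and the numbers of its directions and of agents are fixed. Then every sharp solution of the equations is approximately reachable with $O(d)$ bits. The exponent 3 cannot be raised in general, since for the cubic model $O(d^3)$ bits suffice to find a sharp point.

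## 1. Introduction

In decentralized learning, agents with different data train one model by exchanging messages with their peers [2]. Two difficulties dominate: the local losses disagree, and messages are expensive. Choudhary, Aketi and Roy [1] address both with SADDLe, which runs Sharpness-Aware Minimization (SAM) [5] at every agent. In their experiments, the flatter models lose much less accuracy under compression. Their convergence theorem concerns gradient norms and leaves the link between flatness and communication unexplained.

That link has a second direction: *which minima can a network reach at all when its communication is limited?*

We study this question for the spherical spin glass, a common model of high-dimensional non-convex losses [10, 11]. It can have exponentially many sharp local minima, including the global one [12]. We add a population loss, so that minima caused by a signal can be told apart from minima caused by sampling noise. Our contributions are as follows.

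- We show that, with sufficiently many agents, every sharp stationary point reachable with $o(d^3)$ bits corresponds to an approximate critical point of an explicit deterministic function. Its sharpness and generalization gap follow exact formulas, up to an arbitrarily small error (Theorem 1).
- When the signal is weak or absent, we deduce that every reachable approximate local minimum is asymptotically as flat as the landscape allows (Corollary 2).
- We give matching protocols (Theorem 3). For a known signal of fixed rank, the sharp points permitted by Theorem 1 cost $O(d)$ bits. For the cubic model without signal, finding a sharp point costs $\Theta(d^3)$ bits, the order of the raw data.

Sharpness refers throughout to the Hessian spectrum apart from $o(d)$ outliers. The results concern this Gaussian model, and we make no claim about neural networks.

## 2. Related Work

**Data Heterogeneity and Communication Compression.** Quasi-global momentum [3] and Choco-SGD [4] are the main tools behind [1]. CORE [8] needs little communication when the Hessian has small trace. These results concern particular algorithms. Dudeja and Hsu [9] prove communication lower bounds for recovering a hidden spike in tensor PCA. Our lower bound holds even when the signal is public or absent.

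**Sharpness-Aware Minimization.** Decentralized SGD behaves asymptotically like a form of SAM [6], and controlled disagreement can favor flat minima [7]. The effect studied here comes from the bit budget and applies to every update rule.

**Hardness in Random Landscapes.** Physicists have conjectured that efficient algorithms reach only marginally stable states; see [13] and the discussion in [14]. The closest result is due to Huang and Sellke [14]. They prove low-degree hardness of finding stable optima in the Sherrington–Kirkpatrick model. For spherical models without external field, they prove that Langevin dynamics finds no stable optimum in dimension-free time. They leave open both nonzero fields below the trivialization threshold and wider classes of algorithms. Corollaries 2 and 4 cover that whole range of fields, for communication protocols and for noisy gradient methods with nearly $d^2$ steps.

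Other work bounds the loss attainable by Lipschitz algorithms [15], or treats stable algorithms and query algorithms for the binary perceptron [16, 17].

**Tools.** Formulas like those in Theorem 1 are known for signal-induced minima from landscape calculations [18, 19]. What is new is that they constrain the output of every protocol. Our proof uses the leave-one-out idea of the cavity method [22], with whole agents left out. Lemma 8 is in the spirit of Eldan's measure decompositions [23] and uses a theorem of Marcus, Spielman and Srivastava [24]. Algorithm 1 is the spherical form of Bolthausen's iteration [20].

## 3. Background

Fix a nonzero polynomial $\xi(t)=\sum_{p=2}^P a_p^2t^p$ and put $\sigma^2=\xi''(1)$. For a collection $G=(G^{(p)})_{p=2}^P$ of tensors over $\mathbb R^d$, let
$$H[G](x)=d^{-1/2}\sum_{p=2}^P a_p\langle G^{(p)},x^{\otimes p}\rangle .$$
Agent $i\in[n]$ holds data $G_i$ and has the local loss $f_i=h_i+\sqrt n\,H[G_i]$, where $h_i$ is deterministic. The factor $\sqrt n$ reflects that an agent with a $1/n$ share of the data sees $\sqrt n$ times more sampling noise. The global loss, minimized over the unit sphere, is
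$$f=\frac1n\sum_i f_i=h+H,\qquad h=\frac1n\sum_i h_i,\qquad H=\frac1{\sqrt n}\sum_i H[G_i].$$
We call $h$ the population loss and $h(x)-f(x)$ the generalization gap.

For a unit vector $x$, let $\lambda(x)=-\langle x,\nabla f(x)\rangle$. The spherical gradient is $\nabla f(x)+\lambda(x)x$. The spherical Hessian is the restriction of $\nabla^2f(x)+\lambda(x)I$ to $x^\perp$.

For Gaussian data and $h$ depending on $o(d)$ directions, this Hessian follows the semicircle law on $[\lambda(x)-2\sigma,\lambda(x)+2\sigma]$, uniformly in $x$ and apart from $o(d)$ outliers. This is standard, and follows from the argument of Lemma 5. Thus $\lambda(x)$ determines both the mean eigenvalue and the top of the bulk. Every local minimum has $\lambda(x)\ge2\sigma-o(1)$, so the flattest possible minima have $\lambda(x)\approx2\sigma$.

Adapting the terminology of [14], we call a unit vector $x$ a **$(\gamma,\eta)$-well** if
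$$\|\nabla f(x)+\lambda(x)x\|\le\eta\qquad\text{and}\qquad\lambda(x)\ge2\sigma+\gamma .$$
For $\lambda\ge 2\sigma+\gamma$, define $g(\lambda)=2/(\lambda+\sqrt{\lambda^2-4\sigma^2})$. This is the mean inverse eigenvalue of the bulk, and it satisfies
$$\lambda=g^{-1}+\sigma^2g,\qquad g\sigma\le\frac{2\sigma}{2\sigma+\gamma}<1.\tag{1}$$

## 4. Methodology

### 4.1 Arbitrary protocols

A **$B$-bit protocol** writes at most $B$ bits on a public board. The bits written so far and the public coins determine who writes next. Each bit is an arbitrary measurable function of the writer's data, the board and the coins. Finally, one agent outputs a unit vector $X$. The protocol may depend on all the $h_i$. This includes every finite-precision peer-to-peer method, on any graph and with any compressor.

Our lower bound freezes a prefix of the transcript, resamples one agent's data consistently with it, and finishes the run. It tracks the probability that the new output is close to the old one. There are two cases.

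1. This probability is not too small for any agent, even for the empty prefix. A leave-one-out calculation then determines the output's statistics.
2. Otherwise, at some prefix there are exponentially many candidate wells, each nearly predictable without any one agent's data. We show that this requires $g\sigma\ge1$ up to a small error, contradicting (1).

The calculation in the second case fails with probability $e^{-\Omega(d^3)}$. It therefore survives conditioning on a subcubic transcript.

### 4.2 A protocol with linear cost

Suppose that $h$ depends only on the projection $\Pi_Vx$ onto a subspace $V$. For $v\in V$ with $\|v\|<1$, define the **effective loss**
$$\mathcal L(v)=h(v)-\sqrt{\xi'(1)(1-\|v\|^2)},\qquad g_v=\sqrt{(1-\|v\|^2)/\xi'(1)} .$$
Its gradient is $\nabla\mathcal L(v)=\nabla h(v)+v/g_v$.

> **Algorithm 1.** Input: a critical point $v$ of $\mathcal L$, with $g=g_v<1/\sigma$.
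>
> 1. Choose a unit vector $x^0$ with $\Pi_Vx^0=v$. Set $q_0=\|v\|^2$ and $z^1=\nabla H(x^0)$.
> 2. For $t=1,\dots,t_*$, set
> $$x^t=v-gz^t,\qquad z^{t+1}=\nabla H(x^t)+g\,\xi''(q_{t-1})x^{t-1},\qquad q_t=\|v\|^2+g^2\xi'(q_{t-1}).$$
> 3. Return $x^{t_*}/\|x^{t_*}\|$.
>
> To evaluate $\nabla H$, each agent announces its own gradient to a fixed Euclidean precision.

## 5. Communication Complexity Analysis

**Assumption 1 - Gaussian Data:** All entries of $G_1,\dots,G_n$ are independent standard Gaussians.

**Assumption 2 - Smooth Population Loss:** $h(x)=h(\Pi_Vx)$ for a subspace $V$. The function $h$ is $C^3$, and its first three derivatives have operator norm at most $L$ on the ball of radius 2.

The function $h$ may be non-convex, and the $h_i$ may differ arbitrarily. All proofs are in the Appendix.

**Theorem 1.** *For every $\xi$ and $L,\gamma,\varepsilon>0$, there are $n_0,d_0$ and $\eta,\kappa>0$ with the following property. Suppose Assumptions 1–2 hold with $n\ge n_0$, $d\ge d_0$ and $\dim V\le\kappa d$. Let $X$ be the output of a protocol with at most $\kappa d^3$ bits. Then, with probability at least $1-e^{-\kappa d}$, either $X$ is not a $(\gamma,\eta)$-well, or $v=\Pi_VX$ and $g=g(\lambda(X))$ satisfy*
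$$\big|1-\|v\|^2-\xi'(1)g^2\big|\le\varepsilon,\qquad \big\|\nabla h(v)+v/g\big\|\le\varepsilon,\qquad \big|h(X)-f(X)-\xi'(1)g\big|\le\varepsilon.\tag{2}$$

With $\varepsilon=0$, these equations say that $g=g_v$, $\nabla\mathcal L(v)=0$ and $f(X)=\mathcal L(v)$. The first also gives $\|v\|^2\ge1-\xi'(1)/\xi''(1)-\varepsilon$, a lower bound on the alignment of the well with the signal.

The third equation has the form of Takeuchi's classical formula [26]: the generalization gap is the trace of the gradient covariance times the inverse Hessian. Under the hypotheses of Theorem 1, a protocol cannot exceed this gap by selecting among sharp minima.

**Corollary 2.** *For every $\xi$ and $L,\gamma>0$, the constants in Theorem 1 can be chosen so that the following also holds. If $\|\nabla h\|^2\le\xi''(1)-\xi'(1)$ on the unit ball, then $X$ is a $(\gamma,\eta)$-well with probability at most $e^{-\kappa d}$. In particular, this holds for $h=0$.*

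**Theorem 3.** *Fix $n$ and $\eta>0$, and let $d\to\infty$ under Assumptions 1–2.*

*(a) Let $\dim V$ and the function $h$ on $V$ be fixed. Let $v$ be a critical point of $\mathcal L$ with $g_v\sigma<1$. Algorithm 1, with a suitable constant $t_*$ and precision, uses $O(d)$ bits. With probability tending to one, its output has spherical gradient of norm at most $\eta$ and satisfies*
$$\|\Pi_VX-v\|\le\eta,\qquad |\lambda(X)-g_v^{-1}-\sigma^2g_v|\le\eta .$$

*(b) Let $\xi(t)=t^3$ and $h=0$. There is an absolute constant $\gamma_0>0$ such that a protocol with $O(d^3)$ bits finds a $(\gamma_0,\eta)$-well with probability tending to one.*

Some lower bound on $n$ is necessary in Theorem 1, because a single agent can search the whole landscape without communicating.

## 6. Consequences

**Gossip Methods:** With $b$-bit numbers and $E$ edges, one iteration of DPSGD, QGM or SADDLe sends $O(Ebd)$ bits. Theorem 1 therefore applies for $\Omega(d^2/(Eb))$ iterations. It applies equally with and without SAM, so it does not explain the differences between optimizers measured in [1].

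**Linear Signals:** Let $h(x)=-\mu x_1$. Corollary 2 excludes wells when $\mu^2\le\xi''(1)-\xi'(1)$. Above this value, $\mathcal L$ has a critical point with $g_v^{-2}=\xi'(1)+\mu^2>\sigma^2$, and Theorem 3 finds a well. The cost of a well thus drops from $\Omega(d^3)$ to $O(d)$ bits exactly at the trivialization threshold of [18].

**Centralized Methods:** A network can simulate a gradient oracle, which gives the following.

**Corollary 4.** *Fix $K>0$. Suppose a centralized algorithm accesses $f$ through adaptive queries $x$ with $\|x\|\le2$, each answered by $\nabla f(x)+d^{-K}z$ for a fresh $z\sim N(0,I_d)$. For some $\kappa'>0$, Theorem 1 and Corollary 2 hold for every such algorithm with at most $\kappa'd^2/\log d$ queries. No condition on $n$ is needed, and the failure probability is $O(1/d)$.*

## 7. Conclusion

In this Gaussian model with many agents, limited communication itself creates a bias toward flatness. The only sharp minima within reach of $o(d^3)$ bits are those explained by the population loss. It remains open whether the same holds for empirical risks of neural networks, and how many agents are really needed.

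# Appendix

## A. Theoretical Analysis

### A.1 Conventions and reduction

Constants $C$ and $O(\cdot)$ depend only on $\xi,L,\gamma$, while $C_m$ may also depend on $m$. We choose, in this order, a small $r$, a large integer $m$, a small $\delta$ and a small $\theta$. Each may depend on the earlier choices and on $\xi,L,\gamma,\varepsilon$. Put $w=\sqrt{2/m}$ and $\eta=w^2$, and assume $\dim V\le\theta d$. Terms $o(1)$ vanish as $d\to\infty$ with these constants fixed.

Split the $n\ge m$ agents into $m$ groups of size at most $2n/m$. Condition on all coins, and on each group's data orthogonal to its normalized sum. We obtain a deterministic protocol for $m$ agents with independent standard Gaussian data $G=(G_1,\dots,G_m)$, where
$$H=\sum_i w_iH_i,\qquad H_i=H[G_i],\qquad \sum_iw_i^2=1,\qquad 0<w_i\le w,\qquad\sum_iw_i\le\sqrt2/w .$$

Let the output agent announce the nearest point of a $w^2$-net of the sphere, which costs $C_md$ bits. From now on $X=X(G)$ denotes this point, so the transcript determines $X$. Pad all transcripts to a common length $B$, and assume $B\le\delta^3d^3/40$.

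Until Section A.5, fix $\lambda\in[2\sigma+\gamma,C]$ and put $g=g(\lambda)$. Let $\tau=d^{-1}\operatorname{tr}$ and $\varphi(t)=1/\max(t,\gamma/4)$. For $\|x\|\le1$, define
$$K_H(x)=\big(g^{-1}+g\xi''(\|x\|^2)\big)I+\nabla^2H(x),\qquad M_H(x)=\varphi(K_H(x)).$$
On the sphere, $K_H=\lambda I+\nabla^2H$. We use the standard fact that a Lipschitz function, applied to symmetric matrices, has the same Lipschitz constant in Frobenius norm.

Differentiating $\mathbb EH(x)H(y)=\xi(\langle x,y\rangle)/d$ gives, for bounded vectors $x,y,b$ and a matrix $D$ of bounded operator norm,
$$\begin{aligned}\mathbb E\langle\nabla H(y),D\nabla H(x)\rangle&=\xi'(\langle x,y\rangle)\,\tau(D)+O(1/d),\\ \mathbb E\langle\nabla^2H(y)b,D\nabla H(x)\rangle&=\xi''(\langle x,y\rangle)\langle b,x\rangle\,\tau(D)+O(1/d).\end{aligned}\tag{3}$$

### A.2 Landscape estimates

**Lemma 5.** *For large $d$, the following hold with probability at least $1-2e^{-d}$.*

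- *(R1) $\|\nabla^kH(x)\|_{\rm op}\le C$ for $k\le3$ and $\|x\|\le2$.*
- *(R2) For $\|x\|\le1$, at most $\theta d$ eigenvalues of $K_H(x)$ are below $3\gamma/4$.*
- *(R3) For $\|x\|,\|y\|\le1$,*
$$|\tau(M_H(x))-g|\le\theta,\qquad\Big|\tau(M_H(x)M_H(y))-\frac{g^2}{1-g^2\xi''(\langle x,y\rangle)}\Big|\le\theta .$$

*Proof:* A net argument bounds the operator norm of each Gaussian tensor by $C\sqrt d$. This gives (R1) with probability $1-e^{-d}$.

Fix $x,y$. On $\{x,y\}^\perp$, the two Hessians are jointly Gaussian GOE matrices with covariance kernel $\xi''(\langle\cdot,\cdot\rangle)$. By asymptotic freeness of independent GOE matrices [25, Chapter 5], their expected normalized mixed traces converge to those of a semicircular family. Their norms are bounded with high probability, so this extends from polynomials to bounded continuous functions.

Realize the family on full Fock space with vacuum $\Omega$ as $s(e_x),s(e_y)$. Here $s(e)$ is creation plus annihilation, and $e_x,e_y$ have Gram matrix $\xi''(\langle\cdot,\cdot\rangle)$. For $\|e\|\le\sigma$, the spectrum of $g^{-1}+g\|e\|^2+s(e)$ lies above
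$$(1-g\|e\|)^2/g\ge(1-g\sigma)^2/g=\lambda-2\sigma\ge\gamma .$$
Direct substitution shows that the inverse of this operator maps $\Omega$ to $g\sum_{k\ge0}(-g)^ke^{\otimes k}$. Taking inner products gives both limits in (R3). For (R2), use a Lipschitz function equal to 1 below $3\gamma/4$ and 0 above $\gamma$, whose limiting trace is zero.

The expected traces are equicontinuous functions of the Gram matrix of $x,y$, so they converge uniformly. Each trace is $O(1/d)$-Lipschitz in the Gaussian data. It therefore deviates from its mean by $\theta/3$ with probability at most $2e^{-\theta^2d^2/C}$. Take a union bound over a net of size $(C/\theta)^{2d}$, and extend to all $x,y$ using (R1). ∎

Call $G$ **good** if every $H_i$ satisfies (R1), $H$ satisfies (R1)–(R3), and
$$\|\nabla f(X)+\lambda X\|\le Cw^2.\tag{4}$$

**Lemma 6.** *Given $i$, the data $G_{-i}$ of the other agents, and a unit vector $y$, one can form a list of at most $e^{\delta d}$ pairs $(\hat x,R)$, with $\|\hat x\|\le2$, $R$ symmetric and $\|R\|\le4/\gamma$, that has the following property. Whenever $G$ is good and $\|X-y\|\le2r$, some listed pair satisfies*
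$$X-\hat x=-w_iR\nabla H_i(\hat x)+O(w^2),\qquad\|R-M_H(X)\|_F=O(w\sqrt d).\tag{5}$$

*Proof:* The function $F=f+\frac\lambda2\|\cdot\|^2-w_iH_i$ depends only on $G_{-i}$. Let $\Pi$ project onto the eigenvectors of $\nabla^2F(y)$ with eigenvalues below $\gamma/2$. For each $b$ in a $w^2$-net of the unit ball of the range of $\Pi$, put
$$F_b(x)=F(x)+\tfrac J2\|\Pi x-b\|^2,$$
where $J=O(1)$ is large.

Suppose $\operatorname{rank}\Pi\le2\theta d$ and $F_b$ is $\gamma/4$-strongly convex on the closed ball of radius $4r$ about $y$. Then list its minimizer $\hat x$ on that ball, together with $R=\nabla^2F_b(\hat x)^{-1}$. Otherwise list nothing. The list has size at most $(3/w^2)^{2\theta d}\le e^{\delta d}$.

Now let $G$ be good and $\|X-y\|\le2r$. Choose $r\le1/4$ so that $\nabla^2F$ varies by at most $\gamma/8$ over distance $4r$. Take $m$ large enough that $w\|\nabla^2H_i\|\le\gamma/8$. By (R2) and $\operatorname{rank}\nabla^2h\le\theta d$, both conditions above hold.

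Take $b$ nearest to $\Pi X$. By (4),
$$\nabla F_b(X)=-w_i\nabla H_i(X)+O(w^2).$$
Strong convexity gives $\|X-\hat x\|=O(w)<r$. Hence $\hat x$ is interior and $\nabla F_b(\hat x)=0$. Taylor expansion at $\hat x$ gives the first part of (5).

Finally, $R^{-1}-K_H(X)$ is the sum of a matrix of norm $O(w)$ and a bounded matrix of rank at most $3\theta d$. Its Frobenius norm is $O(w\sqrt d)$ when $\theta\le w^2$. Since $R=\varphi(R^{-1})$, the second part follows. ∎

**Lemma 7.** *Let $Z$ be a standard Gaussian vector, and let $\mathsf A,\mathsf B$ be linear maps with $\|\mathsf A\|_{\rm op}\le a$ and $\|\mathsf B\|_F\le b$. Put $Q(Z)=\langle\mathsf AZ,\mathsf BZ\rangle$. For $\Lambda\ge1$,*
$$\mathbb P\big(|Q-\mathbb EQ|>8ab\sqrt\Lambda\ \text{ and }\ \|\mathsf BZ\|\le b\big)\le e^{-\Lambda}.$$

*Proof:* We have $\operatorname{Var}Q\le2a^2b^2$ and $\mathbb E\|\mathsf B^\top\mathsf AZ\|^2\le a^2b^2$. The set of $Z'$ with $|Q(Z')-\mathbb EQ|\le3ab$ and $\|\mathsf B^\top\mathsf AZ'\|\le2ab$ thus has measure at least $1-\frac29-\frac14>\frac12$. By Gaussian isoperimetry, $Z$ is within $\sqrt{2\Lambda}$ of such a $Z'$ except with probability $e^{-\Lambda}$. If also $\|\mathsf BZ\|\le b$, then
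$$|Q(Z)-Q(Z')|=\big|\langle\mathsf A(Z-Z'),\mathsf BZ\rangle+\langle\mathsf B^\top\mathsf AZ',Z-Z'\rangle\big|\le3ab\sqrt{2\Lambda}.\qquad∎$$

### A.3 Selecting and testing many points

Write $[t_j]$ for the matrix whose columns are the vectors or flattened tensors $t_1,\dots,t_N$. Write $\|[t_j]\|$ for its operator norm and $\operatorname{Av}$ for the average over $j$. Set
$$\beta=\delta/4,\qquad N=\lfloor\beta^2d^2/5\rfloor .$$

**Lemma 8.** *Let $\beta d\ge3$, and let $\mathcal Z$ be a finite set of at least $2e^{\beta d}$ points in the unit ball of a Euclidean space. There is a probability measure $\nu$ on $\mathcal Z$ with atoms at most $1/2$, mean $\bar z$ and covariance $\Sigma$, and there are points $z_1,\dots,z_N\in\mathcal Z$, such that $y_j=z_j-\bar z$ satisfy*
$$\|[y_j]\|\le4\sqrt{\beta d},\qquad\|[y_j^{\otimes2}-\Sigma]\|\le4,\qquad\|\Sigma\|_F\le(\beta d)^{-1/2}.$$

*Proof:* Over vectors $c$ and symmetric matrices $D\succeq\beta I/2$, maximize
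$$\Phi(c,D)=\log\sum_{z\in\mathcal Z}e^{-d\langle z-c,D(z-c)\rangle}-\frac2{\beta^2}\|D-\beta I\|_F^2 .$$
A maximizer exists because $\Phi\to-\infty$ at infinity. Let $\nu$ be proportional to the summands there. Each summand is at most 1, and their sum is at least $e^{\Phi(0,\beta I)}\ge2$. So the atoms are at most $1/2$.

First- and second-order optimality in $c$ give $c=\bar z$ and $\Sigma\preceq(2dD)^{-1}\preceq I/(\beta d)$. Since $\operatorname{tr}\Sigma\le1$, the bound on $\|\Sigma\|_F$ follows.

Suppose $De=\beta e/2$ for a unit vector $e$. The derivative of $\Phi$ in the feasible direction $ee^\top$ would be $-d\langle e,\Sigma e\rangle+2/\beta>0$, which is impossible. So $D$ is interior. With $y=z-\bar z$ and $z\sim\nu$, second-order optimality in $D$ gives, for every matrix $E$,
$$\operatorname{Var}\langle y,Ey\rangle\le4\|E\|_F^2/(\beta d)^2 .$$
Therefore $\zeta=(y/\sqrt{\beta d},\ y^{\otimes2}-\Sigma)$ satisfies $\mathbb E\zeta\zeta^\top\preceq5I/(\beta d)^2$ and $\mathbb E\|\zeta\|^2\le5$.

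We use [24, Theorem 1.4]: if independent, finitely supported vectors satisfy $\sum_j\mathbb E\zeta_j\zeta_j^\top=I$ and $\mathbb E\|\zeta_j\|^2\le\rho$, then $\|\sum_j\zeta_j\zeta_j^\top\|\le(1+\sqrt\rho)^2$ with positive probability. Adding short deterministic vectors extends this to sums $\preceq I$. Apply it to $N$ copies of $\zeta$, and note that $1+\sqrt5<4$. ∎

Call $u_1,\dots,u_N\in\mathbb R^d$ **spread** if their norms are at most 3 and, for some matrix $\Sigma$,
$$\|[u_j]\|\le8\sqrt{m\beta d},\qquad\|[u_j^{\otimes2}-\Sigma]\|\le16m,\qquad\|\Sigma\|_F\le4m/\sqrt{\beta d}.$$
The first bound implies, for every subspace $E$,
$$\|\operatorname{Av}u_j\|=o(1),\qquad\operatorname{Av}\|\Pi_Eu_j\|^2\le\frac{Cm\dim E}{\beta d}.\tag{6}$$
We choose $\theta$ so that the last expression is at most $w^2$ whenever $\dim E\le\theta d$.

We also use the elementary inequality
$$\Big\|\sum_jt_j\otimes b_j\Big\|\le\|[t_j]\|\Big(\sum_j\|b_j\|^2\Big)^{1/2}.\tag{7}$$
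Apply it to both terms of $u^{\otimes k}=(u^{\otimes2}-\Sigma)\otimes u^{\otimes(k-2)}+\Sigma\otimes u\otimes u^{\otimes(k-3)}$. For spread vectors, this gives
$$\|[u_j^{\otimes k}]\|\le C_m\qquad(3\le k\le P).\tag{8}$$
The factors $\sqrt{\beta d}$ cancel, so **$C_m$ does not depend on $\delta$**.

For a center $c$ and a symmetric matrix $M$, define the test function
$$T_H(u)=\big\langle\nabla H(c+u)-\nabla H(c)-\nabla^2H(c)u,\ Mu\big\rangle .$$
The gradient and Hessian at $c$ are subtracted because a protocol can learn them with far fewer than $d^3$ bits.

**Lemma 9.** *Fix $N$ pairs $(\hat x_j,R_j)$ with the norm bounds of Lemma 6. Call $(\hat c,c,M)$ admissible if $\|\hat c\|\le2$, $\|c\|\le1$, $M$ is symmetric with $\|M\|\le4/\gamma$, and the vectors $u_j=\hat x_j-\hat c$ are spread with $\|c+u_j\|\le2$. For each fixed triple, put*
$$\bar a=\operatorname{Av}\nabla T_H(u_j),\qquad \mathcal Q=\mathbb E\operatorname{Av}\langle\nabla T_H(u_j),R_j\nabla H(\hat x_j)\rangle .$$
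*Except with probability $e^{-9\delta Nd}$, either $H$ violates (R1), or all admissible triples satisfy*
$$|\operatorname{Av}T_H(u_j)|\le w^2,\qquad\big|\operatorname{Av}\langle\nabla T_H(u_j)-\bar a,R_j\nabla H(\hat x_j)\rangle-\mathcal Q\big|\le w^2.\tag{9}$$

*Proof:* First fix the triple. Write $H=H[Z]$ with $Z$ standard Gaussian, and let $\Lambda=10\delta Nd$. The polynomial $T_H$ has no terms of degree below 3, so
$$T_H(u)=d^{-1/2}\sum_{k=3}^P\langle\mathsf L_kZ,u^{\otimes k}\rangle .$$
The maps $\mathsf L_k$ are built by contracting with $c$, applying $M$ in one slot and symmetrizing. They have operator norm $O(1)$. By (8), $\operatorname{Av}T_H(u_j)$ is a centered Gaussian with variance at most $C_m/(Nd)$. Its absolute value is at most $C_m\sqrt\delta$ except with probability $2e^{-\Lambda}$.

Next let $\mathsf AZ=(\nabla T_H(u_j)-\bar a)_j$ and $\mathsf BZ=(R_j\nabla H(\hat x_j))_j$. To bound $\|\mathsf A\|_{\rm op}$, it suffices to test against vectors with $\sum_jb_j=0$. For these,
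$$\langle\mathsf AZ,(b_j)_j\rangle=d^{-1/2}\sum_{k=3}^Pk\Big\langle\mathsf L_kZ,\sum_ju_j^{\otimes(k-1)}\otimes b_j\Big\rangle .$$
For $k=3$, we may replace $u_j^{\otimes2}$ by $u_j^{\otimes2}-\Sigma$. Then (7) and (8) give $\|\mathsf A\|_{\rm op}\le C_m/\sqrt d$.

We have $\|\mathsf B\|_F\le C\sqrt N$, and $\|\mathsf BZ\|\le C\sqrt N$ under (R1). Lemma 7 shows that, under (R1) and outside an event of probability $e^{-\Lambda}$, the quantity $N^{-1}\langle\mathsf AZ,\mathsf BZ\rangle$ is within $C_m\sqrt\delta$ of its mean. That mean is $\mathcal Q+o(1)$, because
$$\mathbb E\|\bar a\|^2\le C\sum_{k=2}^{P-1}\|\operatorname{Av}u_j^{\otimes k}\|^2=o(1).$$

Choose $\delta$ so that $C_m\sqrt\delta\le w^2/2$. The admissible triples have a $1/d$-net, consisting of admissible triples, of size $e^{O(d^2\log d)}$. Under (R1), the quantities in (9) change by $O(1/d)$ when a triple is moved to the net. Since $Nd$ has order $d^3$, a union bound finishes the proof. ∎

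### A.4 Transcript prefixes

The inputs that produce a transcript prefix $\pi$ form a product set. Conditioned on $\pi$, the data are therefore independent, with laws that we denote by $\mu_i^\pi$. Define
$$\alpha_i^\pi(G)=\mu_i^\pi\{G_i':\|X(G_i',G_{-i})-X(G)\|\le r\}.$$

For given $\pi$ and $G_{-i}$, consider the possible outputs $y$ with
$$\mu_i^\pi\{G_i':\|X(G_i',G_{-i})-y\|\le r\}\ge e^{-2\delta d}.$$
A maximal subset of them with pairwise distances above $2r$ has at most $e^{2\delta d}$ points, since the corresponding balls are disjoint. Apply Lemma 6 at each point and merge the results into a list $\mathcal C_i^\pi(G_{-i})$.

This list has at most $e^{3\delta d}$ pairs and does not depend on $G_i$. If $G$ is good and $\alpha_i^\pi(G)\ge e^{-2\delta d}$, it contains a pair satisfying (5).

**Lemma 10.** *Except with probability $e^{-\delta d}$, the following holds. If $G$ is good and $\min_i\alpha_i^\varnothing(G)\ge e^{-2\delta d}$ for the empty prefix, then (2) holds for $X$ and $g=g(\lambda)$, with $O(w)$ in place of $\varepsilon$.*

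*Proof:* Consider the following tests $S_H(x)$, each linear in $H$, and associated functions $\psi$. Here $e$ ranges over a $1/2$-net of the unit sphere of $V$.

| $S_H(x)$ | $\psi(x)$ |
|---|---|
| $H(x)$ | $\xi'(\lVert x\rVert^2)$ |
| $\langle\nabla H(x),x\rangle$ | $\xi'(\lVert x\rVert^2)+\xi''(\lVert x\rVert^2)\lVert x\rVert^2$ |
| $\langle\nabla H(x),e\rangle$ | $\xi''(\lVert x\rVert^2)\langle x,e\rangle$ |

There are at most $2+5^{\theta d}\le e^{\delta d}$ tests. Condition on $G_{-i}$, and fix a test and a listed pair. Apply the Gaussian tail bound, (3), and Lemma 7 with $a=O(d^{-1/2})$, $b=O(1)$ and $\Lambda=10\delta d$. Outside an event of probability $3e^{-10\delta d}$, (R1) for $H_i$ implies
$$S_{H_i}(\hat x)=O(\sqrt\delta),\qquad\langle\nabla S_{H_i}(\hat x),R\nabla H_i(\hat x)\rangle=\tau(R)\psi(\hat x)+O(\sqrt\delta).$$
A union bound over agents, tests and pairs costs at most $3me^{-6\delta d}\le e^{-\delta d}$.

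For a pair satisfying (5), (R3) gives $\tau(R)=g+O(w)$. Since $\sqrt\delta\le w^2$, Taylor expansion gives $S_{H_i}(X)=-w_ig\psi(X)+O(w^2)$. Multiplying by $w_i$ and summing, we get $S_H(X)=-g\psi(X)+O(w)$. Thus, up to errors $O(w)$,
$$H(X)=-g\xi'(1),\qquad\langle\nabla H(X),X\rangle=-g(\xi'(1)+\sigma^2),\qquad\Pi_V\nabla H(X)=-g\sigma^2v .$$
The first identity is the third equation of (2). Projecting (4) onto $V$ and using $\lambda-g\sigma^2=1/g$ gives the second. Pairing (4) with $X-v$ gives the first. ∎

For an agent $s$, let $\mathcal E_{\pi,s}$ be the event that $G$ is good, the transcript starts with $\pi$, and
$$\min_i\alpha_i^\pi(G)\ge e^{-2\delta d},\qquad\alpha_s^\pi(G)<e^{-\delta d}.$$

**Lemma 11.** *If $\mathbb P(\pi)\ge2^{-B}e^{-\delta d}$, then $\mathbb P(\mathcal E_{\pi,s}\mid\pi)\le2e^{-\delta d/2}$.*

*Proof:* Call $G_{-s}$ *rich* if $\mu_s^\pi\{G_s:(G_s,G_{-s})\in\mathcal E_{\pi,s}\}\ge e^{-\delta d/2}$. We will show that, under the unconditioned Gaussian law,
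$$\mathbb P(G_{-s}\text{ is rich})\le2me^{-4\delta Nd}.\tag{10}$$
This suffices. Indeed, $4\delta Nd\sim\delta^3d^3/20$ and $B\le\delta^3d^3/40$, so
$$\mathbb P(\mathcal E_{\pi,s}\mid\pi)\le e^{-\delta d/2}+\mathbb P(\text{rich})/\mathbb P(\pi)\le2e^{-\delta d/2}.$$

**Step 1: Many separated outputs.** Independently of $G_{-s}$, draw $\lceil e^{\delta d}\rceil$ samples $G_s^a$ from $\mu_s^\pi$. Put $X^a=X(G_s^a,G_{-s})$. Scan the samples, and keep $a$ if $(G_s^a,G_{-s})\in\mathcal E_{\pi,s}$ and $X^a$ is farther than $r$ from all outputs kept so far.

Suppose $G_{-s}$ is rich. Each kept output excludes mass less than $e^{-\delta d}$. Until $\lceil e^{\delta d/3}\rceil$ samples have been kept, each new one is therefore kept with probability at least $\frac12e^{-\delta d/2}$. By Markov's inequality for the waiting time, the scan reaches this number with probability at least $1/2$.

For $i\ne s$, merge the lists $\mathcal C_i^\pi$ obtained with each $G_s^a$ in place of $G_s$. The merged list has at most $e^{5\delta d}$ pairs and is independent of $G_i$. Apply Lemma 9 to $H_i$ for every $N$-tuple from this list, and for every $i\ne s$. All these conclusions hold except with probability $me^{-4\delta Nd}$.

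We now show that they are incompatible with a successful scan. This proves (10).

**Step 2: A spread family.** For each kept $a$ and each $i\ne s$, choose a listed pair $(\hat x_i^a,R_i^a)$ satisfying (5). Put $\hat x_s^a=X^a$. Apply Lemma 8 to the distinct points $(\hat x_1^a,\dots,\hat x_m^a)/(2\sqrt m)$.

Index the selected samples by $j\le N$, and write $X_j,\hat x_{ij},R_{ij}$ for the corresponding objects. Define
$$c_i=\mathbb E_\nu\hat x_i^a,\qquad u_{ij}=\hat x_{ij}-c_i,\qquad c=c_s,\qquad u_j=X_j-c,\qquad q=\|c\|^2 .$$
For every $i$, the family $(u_{ij})_j$ is spread. By (5), both $c-c_i$ and $u_j-u_{ij}$ are $O(w)$. Two independent draws from $\nu$ differ with probability at least $1/2$, so
$$1-q=\tfrac12\,\mathbb E_{\nu\otimes\nu}\|X^a-X^{a'}\|^2\ge r^2/4.\tag{11}$$

Let $H_-=\sum_{i\ne s}w_iH_i$, $K=K_{H_-}(c)$ and $M=\varphi(K)$. Each triple $(c_i,c,M)$ is admissible. The full noise $H_-+w_sH[G_s^a]$ of any kept sample differs from $H_-$ by $O(w)$ in its first three derivatives. Hence (5) and (R3) give
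$$\tau(R_{ij})=g+O(w),\qquad\tau(MR_{ij})=\frac{g^2}{1-g^2\xi''(\langle c,X_j\rangle)}+O(w).\tag{12}$$

**Step 3: Evaluating the test agent by agent.** The gradient of the test function is
$$\nabla T_H(u)=\big(\nabla^2H(c+u)-\nabla^2H(c)\big)Mu+M\big(\nabla H(c+u)-\nabla H(c)-\nabla^2H(c)u\big).$$
By (6), both $\operatorname{Av}|\langle c,u_j\rangle|$ and $\operatorname{Av}|\langle Mc,u_j\rangle|$ are $o(1)$. Thus, with average error $o(1)$,
$$\langle c,X_j\rangle=q,\qquad\langle u_j,X_j\rangle=\|u_j\|^2=1-q,\qquad\langle Mu_j,X_j\rangle=\langle Mu_j,u_j\rangle .$$
Also, $c+u_{ij}$ and $\hat x_{ij}$ are both $X_j+O(w)$. By (3) and (12), the quantity $\mathcal Q$ of Lemma 9 equals $\mathcal Q_*+O(w)$ for every $i\ne s$, where
$$\mathcal Q_*=g\big(\sigma^2-\xi''(q)\big)\operatorname{Av}\langle u_j,Mu_j\rangle+\frac{g^2\big[\xi'(1)-\xi'(q)-\xi''(q)(1-q)\big]}{1-g^2\xi''(q)} .$$

Expand $T_{H_i}(u_j)$ about $u_{ij}$, with remainder $O(w^2)$. Since $\operatorname{Av}(u_j-u_{ij})=o(1)$, we may subtract $\bar a_i=\operatorname{Av}\nabla T_{H_i}(u_{ij})$ from the gradients in the linear term at cost $o(1)$. After this subtraction, the common shift $c-c_i$ contributes nothing. Using (5) and then (9),
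$$\begin{aligned}\operatorname{Av}T_{H_i}(u_j)&=\operatorname{Av}T_{H_i}(u_{ij})-w_i\operatorname{Av}\big\langle\nabla T_{H_i}(u_{ij})-\bar a_i,R_{ij}\nabla H_i(\hat x_{ij})\big\rangle+O(w^2)\\&=-w_i\mathcal Q_*+O(w^2).\end{aligned}$$
Multiplying by $w_i$ and summing over $i\ne s$ gives
$$\operatorname{Av}T_{H_-}(u_j)=-\mathcal Q_*+O(w).\tag{13}$$

**Step 4: Evaluating the test by stationarity.** By (4),
$$\nabla H_-(X_j)=-\lambda c-\lambda u_j-\nabla h(X_j)+O(w).$$
Substitute this into $\operatorname{Av}T_{H_-}(u_j)$. By (6), the terms $\lambda c$ and $\nabla H_-(c)$ contribute $o(1)$. Since $\nabla h(X_j)\in V$, that term contributes $O(w)$, by (6) with $E=MV$. Therefore
$$\operatorname{Av}T_{H_-}(u_j)=-\operatorname{Av}\big\langle(\lambda I+\nabla^2H_-(c))u_j,Mu_j\big\rangle+O(w).$$
Compare this with (13), using $\lambda-g(\sigma^2-\xi''(q))=g^{-1}+g\xi''(q)$. We obtain
$$\operatorname{Av}\langle Ku_j,Mu_j\rangle=\frac{g^2\big[\xi'(1)-\xi'(q)-\xi''(q)(1-q)\big]}{1-g^2\xi''(q)}+O(w).$$

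By (R2), $MK$ is the identity outside an invariant subspace of dimension at most $\theta d$. So (6) shows that the left side is $1-q+O(w)$. Multiply by $1-g^2\xi''(q)\in(0,1]$ and cancel:
$$1-q=g^2\big(\xi'(1)-\xi'(q)\big)+O(w)\le g^2\sigma^2(1-q)+O(w).$$
With (11), this gives $(1-g^2\sigma^2)r^2=O(w)$. By (1), the left side is bounded below by a positive constant fixed before $m$. For large $m$, this is a contradiction. ∎

### A.5 Proof for Theorem 1

Transcripts of probability below $2^{-B}e^{-\delta d}$ have total mass at most $e^{-\delta d}$. The probability that some written bit has conditional probability below $e^{-\delta d}$, given the earlier bits, is at most $Be^{-\delta d}$. Discard both events.

Let $\pi_t$ be the prefix of length $t$. A new bit restricts only its writer's input set, and retains at least an $e^{-\delta d}$ fraction of that set's measure. Hence, for every $i$,
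$$\alpha_i^{\pi_t}\ge e^{-\delta d}\alpha_i^{\pi_{t+1}},\qquad\alpha_i^{\pi_B}=1 .$$

Suppose $G$ is good. If $\min_i\alpha_i^\varnothing\ge e^{-2\delta d}$, Lemma 10 applies. Otherwise, let $t<B$ be the last time at which $\min_i\alpha_i^{\pi_t}<e^{-\delta d}$. The last display shows that $\mathcal E_{\pi_t,s}$ occurs for some $s$. Summing Lemma 11 over times, agents and retained prefixes bounds the probability of this by $2mBe^{-\delta d/2}$. So, except with probability $e^{-\delta d/3}$, a good $G$ satisfies (2) with error $O(w)$.

It remains to remove the fixed $\lambda$. Under (R1), $\lambda(x)\le C$ on the sphere. Apply the above and Lemma 5 at every point of a $w^2$-grid in $[2\sigma+\gamma,C]$.

If the original output is a $(\gamma,w^2)$-well, then its rounded version satisfies (4) for a grid value within $w^2$ of its sharpness. The expressions in (2) are Lipschitz in the point and in $\lambda$ on this range. Thus (2) holds for the original output with error $O(w)$, except with probability $e^{-\delta d/4}$.

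Choose $m$ large enough that this error is at most $\varepsilon$. Take $n_0=m$ and $\kappa=\min(\theta,\delta^3/80)$. For large $d$, the $C_md$ rounding bits fit within the bound on $B$. ∎

### A.6 Proofs for Corollaries 2 and 4

For Corollary 2, the first two equations of (2) give
$$1\le g^2\big(\|\nabla h(v)\|^2+\xi'(1)\big)+O(\varepsilon)\le g^2\sigma^2+O(\varepsilon).$$
This contradicts (1) for small $\varepsilon$. The case $h=0$ is included because $\xi''(1)\ge\xi'(1)$.

For Corollary 4, represent $H$ as the normalized sum of $n_0$ independent copies, one per agent. For each query, the agents announce their gradients precisely enough that the total Euclidean error is at most $d^{-K-3}$. Under (R1) for every agent, this takes $O(d\log d)$ bits, with a constant depending on $n_0$ and $K$. Generate the oracle noise from public coins.

Each simulated answer is within $O(d^{-3})$ of the true answer in total variation. The two runs can therefore be coupled to agree except with probability $O(1/d)$. For small $\kappa'$, Theorem 1 and Corollary 2 apply to the simulation. ∎

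### A.7 Proof for Theorem 3

(a) After a rotation, which preserves the law of $H$, Algorithm 1 is an approximate message passing iteration with affine updates. State evolution [21, Proposition 3.1] gives, in probability and for fixed $s,t\ge0$,
$$\langle z^{s+1},z^{t+1}\rangle-\xi'(\langle x^s,x^t\rangle)\to0,\qquad\langle z^{t+1},v\rangle\to0,\qquad\langle z^{t+1},x^0\rangle\to0 .$$
By induction, $\|x^t\|^2\to1$ and $\langle x^{t+1},x^t\rangle\to q_t$. The law of $z^t$ is invariant under rotations fixing $v$ and $x^0$, so $\Pi_Vx^t\to v$. Moreover,
$$1-q_t=g^2\big(\xi'(1)-\xi'(q_{t-1})\big)\le g^2\sigma^2(1-q_{t-1}),$$
so $q_t\to1$ as $t\to\infty$.

The update rule gives $\nabla H(x^t)=(v-x^{t+1})/g-g\xi''(q_{t-1})x^{t-1}$. Since $\nabla h(v)=-v/g$, it follows that
$$\|\nabla f(x^t)+(g^{-1}+g\sigma^2)x^t\|\to0$$
in probability, as first $d\to\infty$ and then $t\to\infty$.

Fix $t_*$ large. Under (R1) for every agent, the iterates are Lipschitz in the announced gradients, with a constant independent of $d$. A fixed precision therefore suffices, at $O(d)$ bits per announcement.

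(b) Each agent rounds its tensor entries to the nearest multiple of a small constant $\rho$ and announces them in signed unary. With probability tending to one, this takes $O(d^3)$ bits; otherwise the protocol aborts.

The rounding errors are independent, centered and bounded by $\rho$. By Hoeffding's inequality and a net, they change $f$ and $\nabla f$ by $O(\rho)$ uniformly on the sphere, with probability tending to one. Output a global minimizer $X$ of the rounded loss. Its spherical gradient is $O(\rho)$, and $f(X)\le\min f+O(\rho)$.

By homogeneity, $\lambda(X)=-3f(X)$. By [11, 12], $\min f\to-E_0$ in probability, where $E_0>2\sqrt{2/3}=2\sigma/3$. Take $\gamma_0=(3E_0-2\sigma)/2$ and $\rho$ sufficiently small. ∎
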